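# Short proofs for the lifting of 2-integer knapsack facets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give short, self-contained proofs of two results of Agra and Constantino on facets, with positive coefficients, of the knapsack polygon in two integer variables. The first is the characterization of the lifting function, which we obtain by division with remainder. The second is the superadditivity of their valid lifting function $\psi_3$, which we reduce to one inequality for the floor function. The same arguments give a non-dominated superadditive valid lifting function that can be evaluated in polynomial time.

## 1 Introduction

Lifting goes back to Gomory (1969). Wolsey (1977) showed that superadditivity makes the lifting coefficients independent of the order in which they are computed. This principle was extended to mixed 0-1 programs by Gu, Nemhauser & Savelsbergh (2000) and to general mixed integer programs by Atamtürk (2004). Agra & Constantino (2003, 2007) applied it to the set $Y=\{y\in\mathbb N_0^{N}:\sum_{j\in N}a_jy_j\le D\}$, with positive integer data, starting from the facets of the convex hull of

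$$Y_\le=\{(y_1,y_2)\in\mathbb N_0^2: a_1y_1+a_2y_2\le D\}.$$

Their main theorem (Theorem 5.11 of the 2003 report, whose numbering we follow) describes the lifting function of such a facet. Its proof uses the algorithm of Hirschberg & Wong (1976), best rational approximations, a Hilbert basis theorem of Weismantel (1996), and an induction along a lattice walk. They then construct a valid lifting function $\psi_3$ and prove that it is superadditive (their Proposition 6.3) by examining more than twenty subcases. We know of no shorter earlier proof of either result.

We prove both results at full strength, without these tools and without relying on any cited theorem. Agra and Constantino show that their walk stays in a horizontal strip, and they count its moves with a floor function (their Lemmas 5.2 and 5.3). We take the strip as the definition. Each level line of the facet has exactly one integer point in the strip, and that point is feasible whenever any point of the line is. This replaces the whole induction. For superadditivity we observe that all plateaus of $\psi_3$ after the first have the same length, so that only one inequality has to be checked.

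The ingredients are classical. Reducing one variable modulo the coefficient of the other is familiar from the two-coin Frobenius problem and from the group relaxation of Gomory (1969). Functions made of plateaus and ramps were used for cover inequalities by Gu et al. (2000). Checking sub- or superadditivity at breakpoints is an idea of Gomory & Johnson (1972, 2003); see also Richard, Li & Miller (2009) and Basu, Hildebrand & Köppe (2015). Our Lemma 2.2 is a test of that kind.

Section 2 contains the definitions and this test. Section 3 describes the integer points in the strip. The lifting function is characterized in Section 4, and superadditivity is proved in Section 5. That section also gives a non-dominated function $\psi^*\ge\psi_3$, which is not needed for the two main results. We do not treat the sets with a continuous variable.

## 2 Lifting and superadditive staircases

Throughout the paper, $\alpha_1$ and $\alpha_2$ are coprime positive integers and

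$$\alpha_1y_1+\alpha_2y_2\le\alpha \tag{2.1}$$

defines a facet of $conv(Y_\le)$. That is, it is valid for $Y_\le$ and tight at two distinct points of $Y_\le$. In particular $\alpha$ is a positive integer. Exchanging the variables if necessary, we assume

$$\varepsilon:=\alpha_1a_2-\alpha_2a_1\ge0 .$$

These are the hypotheses of Agra and Constantino, except that we also allow $\alpha_1=1$. The slacks of the two inequalities are

$$\tau(y)=\alpha-\alpha_1y_1-\alpha_2y_2,\qquad \gamma(y)=D-a_1y_1-a_2y_2 .$$

For real $z\le D$, the *lifting function* of (2.1) and its relaxation are

$$\phi(z)=\min\{\tau(y):\gamma(y)\ge z,\ y\in\mathbb N_0^2\},\qquad
\underline\phi(z)=\min\{\tau(y):\gamma(y)\ge z,\ y\in\mathbb Z\times\mathbb N_0\}.$$

A *valid lifting function* is a function $\psi$ with $\psi\le\phi$ on $[0,D]$. A function $\psi$ is *superadditive* on a set if $\psi(x)+\psi(x')\le\psi(x+x')$ whenever $x$, $x'$ and $x+x'$ lie in that set. A valid lifting function that is superadditive on $[0,D]$ lifts all the remaining variables at once: each $y_j$ with $a_j\le D$ receives the coefficient $\psi(a_j)$.

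**Definition 2.1** *Let $0=u_0\le z_0<u_1\le z_1<u_2\le\cdots$ be an unbounded sequence. The staircase with plateaus $[u_v,z_v]$ is the continuous function $\psi$ on $[0,\infty)$ that equals $v$ on $[u_v,z_v]$ and is affine on $[z_v,u_{v+1}]$, for each $v\in\mathbb N_0$.*

Thus $\psi$ is nondecreasing, and

$$\psi\big((1-s)z_v+su_{v+1}\big)=v+s\qquad(0\le s\le1). \tag{2.2}$$

**Lemma 2.2** *A staircase is superadditive on $[0,\infty)$ if*

$$u_{n+m}\le u_n+u_m\quad\text{and}\quad z_{n+m}\le u_n+z_m\qquad\text{for all } n,m\in\mathbb N_0. \tag{2.3}$$

**Proof:** Let $x,x'\ge0$. If $\psi(x)=0$ or $\psi(x')=0$, monotonicity gives $\psi(x)+\psi(x')\le\psi(x+x')$. Otherwise we may decrease $x$ and $x'$ to the smallest points with the same values of $\psi$. Then

$$x=(1-s)z_n+su_{n+1},\qquad x'=(1-t)z_m+tu_{m+1},$$

with $n,m\in\mathbb N_0$ and $s,t\in[0,1]$. We use (2.3) and the inequalities $u_v\le z_v$. If $s+t\le1$, then

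$$\begin{aligned}x+x'&=(1-s-t)(z_n+z_m)+s(u_{n+1}+z_m)+t(z_n+u_{m+1})\\&\ge(1-s-t)\,z_{n+m}+(s+t)\,u_{n+m+1}.\end{aligned}$$

If $s+t\ge1$, then

$$\begin{aligned}x+x'&=(1-t)(u_{n+1}+z_m)+(1-s)(z_n+u_{m+1})+(s+t-1)(u_{n+1}+u_{m+1})\\&\ge(2-s-t)\,z_{n+m+1}+(s+t-1)\,u_{n+m+2}.\end{aligned}$$

In both cases (2.2) gives $\psi(x+x')\ge n+m+s+t=\psi(x)+\psi(x')$. □

## 3 Results on the integer points of the level lines

Let $v\in\mathbb Z$. Since $\alpha_1$ and $\alpha_2$ are coprime, the integer solutions of $\tau(y)=v$ form one two-sided progression with difference $(-\alpha_2,\alpha_1)$. Exactly one of them satisfies $0\le y_2<\alpha_1$. We call it $\Gamma^v=(p_1^v,p_2^v)$ and put $z_v=\gamma(\Gamma^v)$. For instance, $\Gamma^\alpha=(0,0)$ and $z_\alpha=D$.

**Lemma 3.1** *Among the points $y\in\mathbb Z\times\mathbb N_0$ with $\tau(y)=v$, the point $\Gamma^v$ maximizes both $y_1$ and $\gamma(y)$.*

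**Proof:** These points are $y=\Gamma^v+k(-\alpha_2,\alpha_1)$ with $k\in\mathbb N_0$, and they satisfy

$$y_1=p_1^v-k\alpha_2,\qquad\gamma(y)=z_v-k\varepsilon. \tag{3.1}$$

Both quantities are largest at $k=0$. □

To compute $\Gamma^v$, let $e,f$ be the integers with $\alpha_1e-\alpha_2f=1$ and $0\le f<\alpha_1$. Note that $e>0$. Put

$$w_2=a_1e-a_2f,\qquad w_1=w_2+\varepsilon,\qquad
\Delta_v=\left\lfloor\frac{p_2^0+vf}{\alpha_1}\right\rfloor,\qquad\delta_v=\Delta_v-\Delta_{v-1}\in\{0,1\}.$$

**Lemma 3.2** *For all $v\in\mathbb Z$,*

$$\Gamma^v=\Gamma^0+v(-e,f)+\Delta_v(\alpha_2,-\alpha_1),\qquad z_v=z_0+vw_2+\varepsilon\Delta_v. \tag{3.2}$$

*In particular $z_v-z_{v-1}=w_2+\varepsilon\delta_v\in\{w_2,w_1\}$.*

**Proof:** The proposed point satisfies $\tau=v$, and its second coordinate is the remainder of $p_2^0+vf$ modulo $\alpha_1$. Hence it is $\Gamma^v$. Applying $\gamma$ gives $z_v$. □

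Next we use the hypothesis that (2.1) defines a facet.

**Lemma 3.3** *We have $p_1^0\ge\alpha_2$ and $z_{-1}<0\le\varepsilon\le z_0<w_1$. Hence $w_2>0$, and $z_v$ increases strictly from $-\infty$ to $+\infty$.*

**Proof:** Two points of $Y_\le$ satisfy $\tau=0$, so one of them has $k\ge1$ in (3.1). This gives $p_1^0\ge\alpha_2$ and $z_0\ge\varepsilon$. As $\Delta_{-1}\ge-1$, formula (3.2) gives $p_1^{-1}\ge p_1^0+e-\alpha_2>0$. So $\Gamma^{-1}$ lies in $\mathbb N_0^2$. It violates the valid inequality (2.1), and therefore $z_{-1}<0$. Finally, $z_0<z_0-z_{-1}\le w_1$, and $w_2=w_1-\varepsilon>0$. □

## 4 Characterization of the lifting function

**Theorem 4.1** *Let (2.1) be a facet as in Section 2. For every real $z\le D$,*

$$\underline\phi(z)=\min\{v\in\mathbb Z:z_v\ge z\},\qquad
\phi(z)=\min\{v\in\mathbb Z:z_v\ge z,\ p_1^v\ge0\}. \tag{4.1}$$

*In each case, $\Gamma^v$ is an optimal solution for the minimizing $v$. In particular, let $0=v_0<v_1<\dots<v_{n^*}=\alpha$ be the integers $v\in[0,\alpha]$ with $p_1^v\ge0$. Then $z_{v_{n^*}}=D$ and*

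$$\phi(z)=\begin{cases}0,&\text{if }0\le z\le z_0,\\ v_{k+1},&\text{if }z_{v_k}<z\le z_{v_{k+1}},\quad k=0,\dots,n^*-1.\end{cases} \tag{4.2}$$

**Proof:** By Lemma 3.1, either minimization problem has a feasible point of value $v$ if and only if $\Gamma^v$ is feasible for it. For $\underline\phi(z)$ this means $z_v\ge z$. For $\phi(z)$ it means $z_v\ge z$ and $p_1^v\ge0$. Both minima exist, because $v=\alpha$ qualifies and $z_v\to-\infty$ as $v\to-\infty$. This proves (4.1). Formula (4.2) follows, since by Lemma 3.3 the $z_v$ increase strictly, $z_{-1}<0\le z_0$, and $p_1^0\ge0$. □

**Remark 4.2** Agra and Constantino define $z_v$, for $0\le v\le\alpha$, as the largest $z\in[0,D]$ with $\underline\phi(z)=v$. They define the $v_k$ as the values taken by $\phi$ on $[0,D]$. By (4.1) and (4.2) these definitions agree with ours, so (4.2) is their Theorem 5.11.

Their walk is also recovered. By (3.1), $\Gamma^0$ is the endpoint of the facet with the larger first coordinate. By (3.2),

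$$\Gamma^{v+1}=\Gamma^v+\begin{cases}(\alpha_2-e,\ f-\alpha_1),&\text{if }p_2^v\ge\alpha_1-f,\\(-e,\ f),&\text{otherwise.}\end{cases}$$

This is their recursion. Indeed, the two vectors that they take from the Hirschberg–Wong algorithm have positive second coordinates and sum to $(\alpha_2,\alpha_1)$, and one of them solves $\alpha_1e-\alpha_2f=1$. So these vectors are $(e,f)$ and $(\alpha_2-e,\alpha_1-f)$. Consequently $w_1$, $w_2$ and $\delta_v$ have the same meaning in both papers, and their $\gamma^{j-1}$ is our $z_0$. Theorem 4.1 therefore also contains their statements 5.7–5.10 on the optimality and feasibility of the walk.

**Example 4.3** Agra and Constantino consider $21y_1+76y_2\le1154$ with the facet $5y_1+18y_2\le274$. Here $\varepsilon=2$, $(e,f)=(11,3)$, $w_2=3$, $w_1=5$ and $\Gamma^0=(44,3)$. Hence

$$z_v=2+3v+2\left\lfloor\frac{3+3v}{5}\right\rfloor ,$$

and the first steps of $\phi$ end at $2,7,10,15,20,23$.

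## 5 Superadditive valid lifting functions

Put $\mu=w_1-z_0$ and $g=z_0-\varepsilon$. By Lemma 3.3, $\mu>0$ and $g\ge0$. Let $\ell_v=\mu+\varepsilon\delta_{v+1}$. Thus $\ell_v$ equals $\mu$ if $\delta_{v+1}=0$, and equals $\lambda=\mu+w_1-w_2$ if $\delta_{v+1}=1$. The function $\psi_3$ of Agra and Constantino, continued to $[0,\infty)$, is

$$\psi_3(z)=\begin{cases}0,&\text{if }0\le z\le z_0,\\ v+\min\{1,(z-z_v)/\ell_v\},&\text{if }z_v<z\le z_{v+1},\quad v\in\mathbb N_0.\end{cases}$$

Their function $\psi_2$ is obtained by replacing $\ell_v$ with $z_{v+1}-z_v$.

**Lemma 5.1** *$z_{n+m}+g\le z_n+z_m$ for all $n,m\in\mathbb Z$.*

**Proof:** From $p_2^0\ge0$ and $\lfloor x+x'\rfloor\le\lfloor x\rfloor+\lfloor x'\rfloor+1$ we get $\Delta_{n+m}\le\Delta_n+\Delta_m+1$. By (3.2),

$$z_n+z_m-z_{n+m}=z_0+\varepsilon(\Delta_n+\Delta_m-\Delta_{n+m})\ge z_0-\varepsilon=g.$$

□

**Theorem 5.2** *Let (2.1) be a facet as in Section 2. Then $\psi_2$ and $\psi_3$ are valid lifting functions, and they are superadditive on $[0,\infty)$.*

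**Proof:** For every $v$ we have $z_{v+1}-z_v-\ell_v=w_2-\mu=g$. So both functions are staircases with $u_0=0$ and $u_v=z_v-h$ for $v\ge1$, where $h=g$ for $\psi_3$ and $h=0$ for $\psi_2$. The inequalities in (2.3) that involve $u_0$ are trivial. Each of the others reads $z_{n+m}+h\le z_n+z_m$, which holds by Lemma 5.1. Lemma 2.2 now gives superadditivity.

For validity, let $\psi$ be any staircase whose plateaus end at the points $z_v$. If $z\in[0,D]$ and $\phi(z)=v$, then $v\ge0$ and $z\le z_v$ by (4.2). Hence $\psi(z)\le\psi(z_v)=v=\phi(z)$. □

This completes the proof of the two main results. Lemma 2.2 also identifies the best superadditive staircase whose plateaus end at the points $z_v$.

**Proposition 5.3** *Let (2.1) be a facet as in Section 2, and put $u_n^*=D-z_{\alpha-n}$.*

*(i) The intervals $[u_n^*,z_n]$, $n\in\mathbb N_0$, are the plateaus of a staircase $\psi^*$, which is a superadditive valid lifting function.*

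*(ii) If a staircase $\psi$ with plateaus $[u_n,z_n]$ is superadditive on $[0,D]$, then $\psi\le\psi^*$ on $[0,D]$. In particular $\psi_3\le\psi^*$ on $[0,D]$.*

*(iii) If a valid lifting function $\chi$ is superadditive on $[0,D]$ and $\chi\ge\psi^*$ there, then $\chi=\psi^*$ on $[0,D]$.*

The Appendix contains the proof. In Example 4.3 the values $u_1^*,\dots,u_5^*$ are $5,10,13,18,21$, so $\psi^*(3)=1/3$, while $\psi_3(3)=1/5$. We claim no priority for $\psi^*$, since we could not consult the full text of Agra & Constantino (2007) or the related report of Atamtürk & Rajan (2004).

**Remark 5.4** Remark 6.10 of Agra & Constantino (2003) leaves open whether their lifting coefficients can be computed in polynomial time. For $\psi_2$ and $\psi_3$, and also for $\psi^*$, they can. The Euclidean algorithm gives $e$ and $f$, and $p_2^0$ is the remainder of $-\alpha f$ modulo $\alpha_1$. Given a rational $z$ with $z_0<z\le D$, bisection over $\{0,\dots,\alpha\}$ finds the $v$ with $z_v<z\le z_{v+1}$ after $O(\log(\alpha+1))$ evaluations of (3.2). The value at $z$ then takes a constant number of further arithmetic operations. The formula for $z_v$ already follows from their Lemma 5.3 and Corollary 5.14, so only the bisection is added here.

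## 6 Appendix

**Proof of Proposition 5.3.** (i) By Lemma 3.1 with $v=\alpha-n$, for every $n\in\mathbb Z$ we have

$$u_n^*=\min\{a_1y_1+a_2y_2:\ \alpha_1y_1+\alpha_2y_2=n,\ y\in\mathbb Z\times\mathbb N_0\}.$$

Adding two minimizers shows that $u_{n+m}^*\le u_n^*+u_m^*$ for all $n,m\in\mathbb Z$. It follows that

$$z_{n+m}-z_m=u^*_{\alpha-m}-u^*_{\alpha-m-n}\le u_n^*\qquad(n,m\in\mathbb Z).$$

Thus (2.3) holds. Taking $m=-1$ and using $z_{-1}<0$ gives $z_{n-1}<u_n^*$. Lemma 5.1 gives $u_n^*=z_\alpha-z_{\alpha-n}\le z_n$, and clearly $u_0^*=0$. So $\psi^*$ is a staircase. It is superadditive by Lemma 2.2, and valid by the last paragraph of the proof of Theorem 5.2.

(ii) For $1\le n\le\alpha$, superadditivity gives $\psi(D-u_n)\le\psi(D)-\psi(u_n)=\alpha-n$. Hence $D-u_n\le z_{\alpha-n}$, that is, $u_n\ge u_n^*$. So on $[0,D]$ each ramp of $\psi$ starts at the same point as the corresponding ramp of $\psi^*$ and ends no earlier.

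(iii) We use the symmetry argument of Gomory & Johnson (1972). For $0\le n\le\alpha$, the reflection $z\mapsto D-z$ maps $[u_n^*,z_n]$ onto $[u^*_{\alpha-n},z_{\alpha-n}]$. Since $\psi^*$ is affine between plateaus, $\psi^*(z)+\psi^*(D-z)=\alpha$ on $[0,D]$. Also $\chi(D)\le\phi(D)=\alpha$. Therefore, for $z\in[0,D]$,

$$\chi(z)\le\chi(D)-\chi(D-z)\le\alpha-\psi^*(D-z)=\psi^*(z).$$

□
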